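# The Speed of Interference Coordination over Compound Channels with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder communicates over a finite compound channel and must keep the type of the interference at an external observer close to a target. We ask how fast the distance can vanish with the blocklength $n$ when the encoder receives a memoryless feedback signal. In state $s$ we require precision $O(n^{-\alpha_s})$, with $0<\alpha_s<1$. When this is required in every moment, we give a single-letter formula for the capacity. It is a staircase in the exponents, with steps only at $1/2,3/4,7/8,\dots$. For average precision, the same formula holds if all $\alpha_s\le 7/8$, or if the feedback identifies the state. Otherwise it can fail: over all channels, targets and rates, the best average exponent common to all states takes exactly the values in $\{0,\frac12,\frac34\}\cup[\frac78,1]$. With a single state, only $0,\frac12,\frac34$ and $1$ occur.

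## I. Introduction

Blasco-Serrano, Thobaben and Skoglund [1] found the capacity of a channel whose interference at an external observer must have a prescribed type, in the sense of empirical coordination [2]. Mylonakis, Stavrou and Skoglund [3] extended this to compound channels. Using the criterion of [4], they allowed the expected distance between type and target to be a constant $\Delta_s$ that depends on the unknown state $s$. Feedback in empirical coordination was studied at first order in [5]. The finite-blocklength results of [6], [7] concern the rate needed to coordinate with a source.

In this work, we ask how fast the precisions $\Delta_s$ of [3] can tend to zero, and at what cost in rate. Channel noise typically leaves an error of order $n^{-1/2}$ in the type. With feedback, the encoder can spend about $\sqrt n$ symbols on correcting it. These symbols add noise of order $n^{1/4}$ to the symbol counts, which may in turn be correctable, and so on. Each correction must work simultaneously in all states that the feedback cannot tell apart.

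We obtain three results, all for finite alphabets and exponents in $(0,1)$:

- **(R1)** The capacity when precision $O(n^{-\alpha_s})$ is required in every moment (Theorem 1).
- **(R2)** The capacity under the average criterion of [3], when all $\alpha_s\le7/8$ or the feedback identifies the state (Theorem 2).
- **(R3)** The set of all optimal exponents under each criterion (Theorem 3). Under the average criterion it is discrete below $7/8$ and a continuum above it.

For average precision outside the cases in (R2), we give bounds but no general formula.

Several ideas come from elsewhere. Learning a compound state through feedback is classical [8]. Our formula uses a probabilistic analogue of facial reduction [9], which also produces exponents $2^{-k}$ in Sturm's error bounds [10]. Linear programs that separate drift from zero-mean noise are used in [11], [12] to estimate running times of probabilistic counter systems. Controlled walks aimed at a point are studied in [13]–[15], where the objective is a hitting probability. Our continuum comes from the exit exponent of a planar wedge [16], which we handle by the Lyapunov-function method described in [17]. To our knowledge, the tradeoff between rate and precision exponent has not been determined before, nor has the set of optimal exponents.

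## II. Preliminaries

The channel is $p_{Y,Z,T|X,S}$, and all alphabets are finite. The state $s\in\mathbb S$ is fixed and unknown. The decoder observes $Y$, the external observer receives $Z$, and $T$ is fed back to the encoder. Ordinary feedback is $T=Y$, and constant $T$ is the model of [3].

Let $J_s(y|x)$ and $K_s(t|x)$ be the marginal channels, and let $Q_s$ be the target PMF on $\mathbb Z$ in state $s$. We write $P_{\mathbf z}$ for the type of $Z^n$, $V$ for the $\ell_1$ distance, and $I(NJ_s)$ for the mutual information with input PMF $N$. The Euclidean norm is $|\cdot|$, and $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$. The symbol $\lesssim$ hides constants independent of $n$.

**Definition 1 (Code).** A $(2^{nR},n)$-code has a uniform message $M\in\{1,\dots,\lceil2^{nR}\rceil\}$, encoding functions $X_i=x_i(M,T^{i-1})$, and a decoding function $\hat M=\hat m(Y^n)$.

**Definition 2 (Controlled walk).** A controlled walk has a finite set $\mathbb X$ of moves. Each move $x$ specifies a finitely supported law of a signal $T$ and a step $\xi\in\mathbb R^d$. A strategy chooses $X_i$ from $T^{i-1}$ and an independent random seed. We put
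$$D_i=\xi_1+\dots+\xi_i,\qquad \mu(x)=\mathbb E[\xi|X=x],\qquad \mu(N)=\sum_xN(x)\mu(x).$$

**Definition 3 (Reduction).** Let $\pi_1,\dots,\pi_k$ be coordinate projections with increasing ranges, where $\pi_k$ is the identity. Put $A_1=\mathbb X$ and, for $j=1,\dots,k$,
$$\begin{aligned}
F_j&=\{\text{PMFs }N:\ \operatorname{supp}N\subseteq A_j,\ \pi_j\mu(N)=0\},\\
B_j&=\textstyle\bigcup_{N\in F_j}\operatorname{supp}N,\\
E_j&=\operatorname{span}\{\pi_j\mu(x):x\in B_j\},\\
A_{j+1}&=\{x\in B_j:\ \text{given }X=x,\ \pi_j\xi\text{ is a.s. a function of }T\text{ with values in }E_j\}.
\end{aligned}$$
The associated scales are $\ell_j=n^{2^{j-k}}$ for $0\le j\le k$. Thus $\ell_k=n$ and $\ell_{j+1}=\ell_j^2$.

The space $E_j$ consists of the errors that the moves in $B_j$ can correct. A move survives to $A_{j+1}$ if its noise is both visible and correctable. The sets $A_1\supseteq B_1\supseteq A_2\supseteq\cdots$ and the polytopes $F_1\supseteq F_2\supseteq\cdots$ can be found by linear programming.

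**Definition 4 (Classes and their walks).** Two states are in the same *class* if they have the same $K_s$. The walk of a class $G$ is defined as follows. Given $X=x$, draw $T\sim K_s(\cdot|x)$. Then draw $Z^s\sim p_{Z|X,T,S}(\cdot|x,T,s)$ independently for $s\in G$. The step is
$$\xi=(e_{Z^s}-Q_s)_{s\in G},$$
where $e_z$ is the unit vector at $z$.

A code is a strategy for this walk, with the message as its seed. The $s$-block of $D_n$ has the law of $n(P_{\mathbf z}-Q_s)$ in state $s$.

**Definition 5 (Admissible inputs).** Given $\boldsymbol\alpha\in(0,1)^{\mathbb S}$, let $k_s\geq1$ be the least integer with $\alpha_s\le1-2^{-k_s}$. For a class $G$, put $k=\max_{s\in G}k_s$, and let $\pi_j$ keep the blocks of the states with $k_s\ge k-j+1$. We denote the resulting polytope $F_k$ by $F_G(\boldsymbol\alpha)$. With $\max\emptyset=-\infty$, define
$$\Phi(\boldsymbol\alpha)=\min_G\ \max_{N\in F_G(\boldsymbol\alpha)}\ \min_{s\in G}I(NJ_s).$$

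## III. Precision in Every Moment

In this section, we determine the capacity when all moments of the coordination error must decay at the prescribed speed.

**Definition 6 (Achievability and capacity).** A rate $R\ge0$ is $\boldsymbol\alpha$-achievable in every moment if there are $(2^{nR},n)$-codes such that, in every state $s$, $\Pr(\hat M\ne M)\to0$ and
$$\|V(Q_s,P_{\mathbf z})\|_q=O(n^{-\alpha_s})\tag{1}$$
for every $q\in[1,\infty)$. The supremum of these rates is $C_{\rm all}(\boldsymbol\alpha)$. It is $-\infty$ if there are none.

**Theorem 1.** *For every channel, all targets and every $\boldsymbol\alpha\in(0,1)^{\mathbb S}$,*
$$C_{\rm all}(\boldsymbol\alpha)=\Phi(\boldsymbol\alpha).$$

*Proof:* See Appendix A.

**Remark 1.** The capacity depends on $\alpha_s$ only through $k_s$. For instance, it is the same at exponent $0.51$ as at $3/4$. If $T$ is constant and all $\alpha_s\le1/2$, then $F_G$ is the intersection of the pre-images of the targets, and $\Phi$ is the formula of [3, Theorem 1].

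**Example 1.** Take one state, $\mathbb X=\{1,2,3,4\}$, binary $Z$, a uniform target, and $T=Y$. For $x=1,2$, let $Z$ be a fair bit and $Y=(x,Z)$. For $x=3,4$, let $\Pr(Z=1)$ be $1/3$ and $2/3$ respectively, and let $Y=x$. Then $F_1=\{N:N(3)=N(4)\}$, $A_2=\{1,2\}$, $E_2=\{0\}$ and $F_3=\emptyset$. The capacity is two bits for $\alpha\le1/2$ and one bit for $1/2<\alpha\le3/4$. No larger exponent is possible.

## IV. Average Precision

In this section, we constrain only the expected distance, as in [3].

**Definition 7 (Capacity and optimal exponent).** Define $C_{\rm av}(\boldsymbol\alpha)$ as in Definition 6, but require (1) only for $q=1$. For either capacity $C$ and $R\geq 0$, the *optimal exponent at rate $R$* is
$$\alpha^*(R)=\sup\{\alpha\in(0,1):C(\alpha,\dots,\alpha)\ge R\},\qquad\sup\emptyset=0.$$

**Theorem 2.** *Let $\boldsymbol\alpha\in(0,1)^{\mathbb S}$ and $\alpha_s'=\min(\alpha_s,7/8)$. Then*
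$$\Phi(\boldsymbol\alpha)\le C_{\rm av}(\boldsymbol\alpha)\le\Phi(\boldsymbol\alpha').$$
*The bounds coincide if all $\alpha_s\le7/8$, and also if every class consists of one state.*

*Proof:* See Appendix B.

**Theorem 3.** *As the channel, the targets and the rate vary, the set of values of $\alpha^*(R)$ is exactly:*

1. *$\{1-2^{-k}:k=0,1,2,\dots\}\cup\{1\}$ for precision in every moment;*
2. *$\{0,\frac12,\frac34\}\cup[\frac78,1]$ for average precision;*
3. *$\{0,\frac12,\frac34,1\}$ under either criterion, if only channels with one state are allowed.*

*In part 2, every value in $[\frac78,1)$ occurs at rate one bit with eight states, binary $Z$, a common uniform target, and $T=Y$.*

*Proof:* See Appendix C.

**Remark 2.** Cancelling an error of size $a$ with noisy symbols leaves an error of size $\sqrt a$. This cost is concave, so on average it can pay to wait for the error to become cheaper by chance. Theorem 2 shows that such gambling does not improve the exponent during the first two rounds of correction. In Appendix C, gambling improves the exponent from $7/8$ to
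$$\frac34+\frac{\pi}{4(\pi+\arccos\rho)},$$
where $\rho\in(-1,1)$ is a noise correlation. So the threshold $7/8$ in Theorem 2 cannot be raised.

## Appendix A: Proof of Theorem 1

### Achievability

We first solve the steering problem for an arbitrary controlled walk.

**Lemma 1.** *Let $N\in F_k$ and $0<\eta<1$. Let $\mathbf x$ be a word over $\operatorname{supp}N$ of length $m\le(1-\eta)n$, in which each $x$ occurs within one of $mN(x)$ times. There is a deterministic strategy that begins with $\mathbf x$, except with exponentially small probability, and satisfies*
$$\|\pi_jD_n\|_q\lesssim\ell_{j-1}\qquad(1\le j\le k,\ 1\le q<\infty).$$
*The constants do not depend on $\mathbf x$.*

*Proof:* Each $F_j$ is nonempty and convex, so it contains a PMF $N_j$ with support $B_j$. If $g=\sum_{x\in B_j}c_x\pi_j\mu(x)$ has small coefficients, then $(1-\sum_x c_x)N_j+(c_x)_x$ is a PMF on $B_j$ with projected drift $g$. Hence there is $\delta>0$ such that every $g\in E_j$ with $|g|\le k\delta$ equals $\pi_j\mu(N')$ for some PMF $N'$ on $B_j$.

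To *follow* $N'$ means to play a fixed sequence over its support whose counts, in each prefix of length $l$, are within $|\mathbb X|$ of $lN'$. Always playing the move with the largest deficit gives such a sequence.

The strategy has phases $j=k,k-1,\dots,1$. Phase $j$ starts at time $t_j$, with $r_j=n-t_j$ steps left and a planned drift $g_j\in E_j$. Initially $t_k=0$ and $g_k=0$. In phase $k$ we play $\mathbf x$ and then follow $N$. In phase $j<k$ we follow a PMF on $B_j$ with projected drift $g_j$. The noise accumulated in phase $j$ is
$$w_j(i)=\sum_{t_j<l\le i}(\xi_l-\mu(X_l)).$$

Phase 1 ends at $t_0=n$. For $j\ge2$, the moves of phase $j$ lie in $A_j$, so $\pi_{j-1}w_j(i)$ is known to the controller and lies in $E_{j-1}$. The phase ends at the first time $i=t_{j-1}$ at which
$$|\pi_{j-1}w_j(i)|\ge\delta(n-i).$$
Write $w_j=w_j(t_{j-1})$ and $v=\pi_{j-1}w_j$. If $t_{j-1}=n$, the remaining phases are empty. Otherwise put
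$$g_{j-1}=\pi_{j-1}g_j-\delta v/|v|.$$
This vector lies in $E_{j-1}$ and has norm at most $k\delta$. Since steps are bounded,
$$\delta r_{j-1}\le|v|\le\delta r_{j-1}+O(1).\tag{2}$$

Phase $k$ can interrupt $\mathbf x$ only if its noise reaches $\delta\eta n$. By Azuma's inequality this has exponentially small probability. Since $|D_n|\lesssim n$, this event is negligible in every moment.

Outside it, we claim that $\pi_jD_{t_j}+r_jg_j=O(1)$ for all $j$. This is clear for $j=k$. If it holds for $j$, then
$$\pi_jD_{t_{j-1}}+r_{j-1}g_j=\pi_jw_j+O(1).\tag{3}$$
Applying $\pi_{j-1}$ and using (2) proves it for $j-1$. After time $t_{j-1}$ only $r_{j-1}\le|w_j|/\delta$ steps remain. So (3) gives $|\pi_jD_n|\lesssim1+|w_j|$.

Given the past at time $t_j$, the vector $w_j$ is a stopped martingale with at most $r_j$ bounded increments. Hence $\|w_j\|_q\lesssim\|r_j\|_q^{1/2}$. Start from $r_k=\ell_k$ and use (2). Downward induction gives $\|w_j\|_q\lesssim\ell_{j-1}$ and $\|r_{j-1}\|_q\lesssim\ell_{j-1}$. ∎

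- **Setup:** Assume $\Phi(\boldsymbol\alpha)\geq0$, and choose a maximizer $N_G\in F_G(\boldsymbol\alpha)$ for each class. Fix $\eta\in(0,1)$ and a rate $R<(1-\eta)\Phi(\boldsymbol\alpha)$. If $\Phi(\boldsymbol\alpha)=0$, use one message. Put $n_0=|\mathbb X|\lceil\log^2n\rceil$ and $m=\lfloor(1-\eta)(n-n_0)\rfloor$.

- **Codebook:** For each class $G$, choose a type with denominator $m$ by rounding the entries of $mN_G$ up or down. Draw the codewords $\mathbf x_G(1),\dots,\mathbf x_G(\lceil2^{nR}\rceil)$ independently and uniformly from this type class.

- **Encoder design:** Send each input $\lceil\log^2n\rceil$ times. Select the class $\hat G$ whose $K_s$ is closest to the empirical feedback law. On the remaining $n-n_0$ symbols, apply Lemma 1 to the walk of $\hat G$, with the word $\mathbf x_{\hat G}(M)$. After a signal that is impossible for $\hat G$, act arbitrarily.

- **Decoder design:** Let $\mathbf y$ be the $m$ outputs that follow the training. Output the unique message $\hat m$ for which, for some $G$ and some $s\in G$, the joint type of $(\mathbf x_G(\hat m),\mathbf y)$ is within $\epsilon$ of $N_GJ_s$.

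- **Performance analysis:** By Hoeffding's inequality, $\hat G$ is wrong with probability smaller than every power of $n$. The same is true of an interruption of the codeword.

  Consider an uninterrupted transmission from the correct codebook. The true message passes the test with probability tending to one. A codeword of another message is independent of $\mathbf y$. By the method of types [18], it passes the test for $(G,s)$ with probability at most $2^{-m(I(N_GJ_s)-\epsilon'-o(1))}$, where $\epsilon'\to0$ as $\epsilon\to0$. For small $\epsilon$, the error probability summed over all states therefore tends to zero. Fix codebooks with this property.

  For the true state $s$, apply Lemma 1 with $j=k-k_s+1$. For every $q$,
  $$n\|V(Q_s,P_{\mathbf z})\|_q\lesssim n_0+n^{2^{-k_s}}\lesssim n^{1-\alpha_s}.$$
  Letting $\eta\to0$ gives $C_{\rm all}\ge\Phi$.

### Converse

We again start with an arbitrary controlled walk. At each step, let $\xi'$ be a conditionally independent copy of $\xi$ given $(X,T)$. It serves to detect noise that the controller cannot see.

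**Lemma 2.** *For each $j$ there are $u_j,v_j$ in the range of $\pi_j$ such that $U_j=\langle u_j,\xi\rangle+\langle v_j,\xi-\xi'\rangle$ satisfies:*

- *$\mathbb E[U_j|x]\ge1$ for $x\in A_j\setminus B_j$;*
- *$\mathbb E[U_j|x]=0$ and $\mathbb E[U_j^2|x]\ge1$ for $x\in B_j\setminus A_{j+1}$;*
- *$U_j=0$ almost surely for $x\in A_{j+1}$.*

*Proof:* Consider the vector space of pairs $(u,v)$ in the range of $\pi_j$ with $u\perp E_j$. Every such pair gives mean zero on $B_j$ and satisfies the third property.

If $x_0\in A_j\setminus B_j$, then $-\pi_j\mu(x_0)$ is outside the cone generated by $\{\pi_j\mu(x):x\in A_j\}$. Farkas' lemma gives $u$ in the range of $\pi_j$ with $\langle u,\mu(x)\rangle\ge0$ on $A_j$ and strict inequality at $x_0$. Averaging over any $N\in F_j$ shows that $u\perp E_j$. By summing over $x_0$, we see that the pairs with positive mean throughout $A_j\setminus B_j$ form a nonempty open set.

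If $x\in B_j\setminus A_{j+1}$, then with positive probability either $\pi_j\xi\notin E_j$ or $\pi_j\xi\ne\pi_j\xi'$. So the pairs for which $U_j$ vanishes almost surely under $x$ form a proper subspace. Choose a pair in the open set outside these finitely many subspaces, and rescale it. ∎

Let $L\ge1$ bound all $|U_j|$, and let $\Sigma_j$ be the sum of $U_j$ over the $n$ steps. Strategies depend on the steps only through the signals, so $\sum_i\xi_i'$ has the same law as $D_n$. Hence
$$\|\Sigma_j\|_q\lesssim\|\pi_jD_n\|_q.\tag{4}$$
Let $\nu_j$, $\lambda_j$ and $\beta_j$ count the moves in $A_j\setminus B_j$, in $B_j\setminus A_{j+1}$, and outside $A_j$, respectively. Then $\beta_1=0$ and $\beta_{j+1}=\beta_j+\nu_j+\lambda_j$. Let $\bar N_n$ be the expected type of the moves.

Suppose that $\mathbb E|D_n|=o(n)$. We claim that
$$\beta_k/n\to0\text{ in probability}\ \Longrightarrow\ \text{every limit point of }\bar N_n\text{ is in }F_k.\tag{5}$$
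Indeed, $\mathbb E\nu_k\le\mathbb E\Sigma_k+L\,\mathbb E\beta_k=o(n)$, so every limit point is supported on $B_k$. Also $\mu(\bar N_n)=\mathbb ED_n/n\to0$.

**Lemma 3.** *Suppose that, for some $\epsilon>0$, a sequence of strategies satisfies $\|\pi_jD_n\|_q=O(n^{-\epsilon}\ell_j)$ for all $j$ and $q$. Then every limit point of $\bar N_n$ is in $F_k$.*

*Proof:* We tilt the noise so that rare failures of gambling become typical, and then show that the tilt is negligible.

Let $f(y)=e^y$ for $y\le1$ and $f(y)=e\cdot y$ for $y>1$. This function is positive, increasing and convex. For $j<k$, call a step a *$j$-step* if its move is in $A_j\setminus A_{j+1}$. Let $y_{j,i}$ be the sum of $U_j/\ell_j$ over the $j$-steps up to time $i$. By Lemma 2,
$$|\Sigma_j-\ell_jy_{j,n}|\le L\beta_j.\tag{6}$$

At a $j$-step $i$, Jensen's inequality gives
$$\phi_i:=\frac{\mathbb E[f(y_{j,i})\mid\text{past}]}{f(y_{j,i-1})}\ge1.$$
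Here the past includes the seed and all earlier $(T,\xi,\xi')$. Define a measure $\tilde P$ by multiplying the conditional law of each $j$-step by $f(y_{j,i})/(\phi_if(y_{j,i-1}))$. Other steps are unchanged.

Let $H_{j,i}$ be the sum of $\log\phi_l$ over the $j$-steps $l\le i$, and put $\Lambda_{j,i}=e^{H_{j,i}}/f(y_{j,i})$. Each $\Lambda_j$ is a positive $\tilde P$-martingale starting at one. If $P$ is the original law, then
$$\frac{d\tilde P}{dP}=\prod_{j<k}\Lambda_{j,n}^{-1}\le(eLn)^k.\tag{7}$$
By (4) and Markov's inequality, $P(|\Sigma_j|>n^{-\epsilon/2}\ell_j)$ is smaller than every power of $n$. So (7) gives $\Sigma_j/\ell_j\to0$ in $\tilde P$-probability.

We prove by induction that $\beta_j/\ell_j\to0$, with all limits in $\tilde P$-probability. This is trivial for $j=1$. Assume it for some $j<k$. By (6), $y_{j,n}\to0$.

Since $\Lambda_{j,n}\ge1/f(y_{j,n})\to1$ and $\Lambda_{j,n}$ has mean one,
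$$\tilde{\mathbb E}|\Lambda_{j,n}-1|=2\,\tilde{\mathbb E}(1-\Lambda_{j,n})^+\to0.$$
Doob's inequality gives $\max_i|\Lambda_{j,i}-1|\to0$. It follows that $H_{j,n}\to0$. As $0\le H_{j,i}\le H_{j,n}$, also $\max_i|y_{j,i}|\to0$.

When this maximum is at most $1/2$ and $n$ is large, every $j$-step has $\phi_i=\mathbb E[e^{U_j/\ell_j}|X_i]$. Use Lemma 2 and the inequality $e^t\ge1+t+t^2/3$ for $|t|\le1$. We get $\phi_i\ge1+1/\ell_j$ on $A_j\setminus B_j$, and $\phi_i\ge1+1/(3\ell_j^2)$ on $B_j\setminus A_{j+1}$. Thus
$$\nu_j/\ell_j+\lambda_j/\ell_j^2\lesssim H_{j,n}\to0.$$
Since $\ell_{j+1}=\ell_j^2$, this completes the induction.

We have shown that $\beta_k/n\to0$ and $d\tilde P/dP\to1$ in $\tilde P$-probability. The second fact implies that the total variation distance between $P$ and $\tilde P$ tends to zero. So $\beta_k/n\to0$ under $P$ too, and (5) applies. ∎

Now take codes that achieve $R$ in every moment, and fix a class $G$. The expected input type $\bar N_n$ is the same in all states of $G$. Every state kept by $\pi_j$ has $k_s\geq k-j+1$, and therefore
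$$1-\alpha_s<2^{j-k}.\tag{8}$$
Lemma 3 shows that $\bar N_n$ has a limit point $N\in F_G(\boldsymbol\alpha)$. For each $s\in G$, Fano's inequality, memorylessness and concavity give
$$nR-o(n)\le I(M;Y^n)\le\sum_i\big(H(Y_i)-H(Y_i|X_i)\big)\le nI(\bar N_nJ_s).\tag{9}$$
Hence $R\le\min_{s\in G}I(NJ_s)$. Since $G$ was arbitrary, $R\le\Phi(\boldsymbol\alpha)$. ∎

## Appendix B: Proof of Theorem 2

### Achievability

Theorem 1 gives $C_{\rm av}\ge C_{\rm all}=\Phi$.

### Converse

A code that meets the exponents $\boldsymbol\alpha$ also meets $\boldsymbol\alpha'$, for which all $k_s\le3$. By (8) and (9), the upper bound follows from the next lemma.

**Lemma 4.** *If $k\le3$ and $\mathbb E|\pi_jD_n|=o(\ell_j)$ for all $j$, then every limit point of $\bar N_n$ is in $F_k$.*

*Proof:* By (5), it suffices to show that $\beta_k/n\to0$ in probability. This is trivial for $k=1$. Let $\Sigma_j^\circ=\Sigma_j-\sum_i\mathbb E[U_j|X_i]$ be the martingale part of $\Sigma_j$.

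We first show that $\beta_{k-1}/\sqrt n\to0$ in probability. This is trivial for $k=2$. For $k=3$, we have $\ell_1=n^{1/4}$ and $\Sigma_1-\Sigma_1^\circ\ge\nu_1\ge0$. By (4), both $\mathbb E\nu_1$ and $\mathbb E|\Sigma_1^\circ|$ are $o(n^{1/4})$. Lemma 7 in Appendix D gives $\Pr(\lambda_1\ge\epsilon\sqrt n)\to0$ for every $\epsilon>0$. So $\beta_2/\sqrt n\to0$ in probability.

Now put $j=k-1$, so that $\ell_j=\sqrt n$. By Lemma 2,
$$\Sigma_j^\circ+\nu_j\le\Sigma_j+L\beta_j.\tag{10}$$
Hence the positive part of $\Sigma_j^\circ/\sqrt n$ tends to zero in probability. This variable has mean zero and a bounded fourth moment. It therefore tends to zero in $L^1$, and then in $L^2$. Thus $\mathbb E\lambda_j\le\mathbb E(\Sigma_j^\circ)^2=o(n)$. By (10), also $\nu_j/\sqrt n\to0$ in probability. So $\beta_k/n\to0$ in probability. ∎

It remains to treat a class with one state, whose target we call $Q$. Here all $\pi_j$ are the identity. We show that $F_j=F_3$ for all $j\ge3$. This is clear if $F_3=\emptyset$.

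Otherwise, let $\mathcal L=\operatorname{span}\{e_z-Q:Q(z)>0\}$. All steps of moves in $B_1$ lie in $\mathcal L$. A PMF in $F_3$ has output law $Q$, so each generator of $\mathcal L$ is a possible step of a move in $A_3$. Hence $E_2=\mathcal L$. The steps of moves in $B_2\subseteq A_2$ are already functions of $T$, so $A_3=B_2$. Then $F_3=F_2$, and the recursion is stationary.

If all classes have one state, it follows that $\Phi(\boldsymbol\alpha)=\Phi(\boldsymbol\alpha')$. ∎

## Appendix C: Proof of Theorem 3

Theorems 1 and 2 exclude all values outside the three stated sets. For part 3 we also use the identity $F_j=F_3$, $j\geq3$, just proved.

Example 1 gives the values $0,\frac12,\frac34$ at rates $3,2,1$. A constant $Z$ with the matching target gives the value $1$ at rate zero. For the other values we turn controlled walks into channels.

### A. From walks to channels

**Lemma 5.** *Take a controlled walk with $T=\xi\in\{-1,0,1\}^d$. There is a channel with $2d$ states, binary $Z$, a common uniform target and $T=Y$, with the following properties.*

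- *Every deterministic strategy gives a zero-error code of rate one bit with $n\max_s\|V(Q_s,P_{\mathbf z})\|_q\le\|D_n\|_q+1$.*
- *Every code gives a strategy with $\|D_n\|_q\le dn\max_s\|V(Q_s,P_{\mathbf z})\|_q$.*

*Proof:* An input consists of a move, signs $\sigma\in\{\pm1\}^d$, and a data bit. The output $Y=T$ consists of the step $\xi$ and the data bit. The states are $(l,\pm)$ for $1\le l\le d$. In state $(l,\pm)$, put $Z=\xi^{(l)}$ if the coordinate $\xi^{(l)}$ is nonzero, and $Z=\pm\sigma^{(l)}$ otherwise. Then
$$nV(Q_s,P_{\mathbf z})=\Big|D_n^{(l)}\pm\sum_i\sigma_i^{(l)}\mathbf 1\{\xi_i^{(l)}=0\}\Big|.$$
For the first property, flip $\sigma^{(l)}$ after each step with $\xi^{(l)}=0$. The sum is then at most one in absolute value. For the second, note that the law of the inputs and steps does not depend on the state, and apply the triangle inequality to the two signs. ∎

Below, $\varepsilon$ denotes a fresh fair sign, and all $\pi_j$ are the identity.

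### B. The dyadic exponents

In $\mathbb R^k$, take one move with step $\varepsilon e_1$, and moves with steps $\pm e_l+\varepsilon e_{l+1}$ for $1\le l<k$. Induction gives $E_j=\operatorname{span}(e_1,\dots,e_{k-j})$. The set $B_k$ contains only the first move, and $F_{k+1}=\emptyset$.

Lemma 1, with the empty word, achieves error $O(n^{2^{-k}})$ in every moment. Lemma 3, with $k+1$ levels, excludes every smaller power. By Lemma 5, $\alpha^*(1)=1-2^{-k}$. This proves part 1.

### C. The continuum

Fix $\rho\in(-1,1)$. Let $\omega\in\{\pm1\}^2$ have fair coordinates with correlation $\rho$. Consider the following walk, with position $(a,w,b)\in\mathbb R\times\mathbb R^2\times\mathbb R$.

| Move | Step | Choice |
|---|---|---|
| idle | $(\varepsilon,0,0)$ | none |
| trim | $(g,\omega,0)$ | $g\in\{-1,0,1\}$ |
| push | $(0,g,\varepsilon)$ | $g\in\{\pm e_1,\pm e_2\}$ |
| lift | $(0,g,0)$ | $g\in\{e_1,e_2\}$ |

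Lifts bring any integer point of $\mathcal K=(-\infty,0]^2$ to the origin without noise. In coordinates where $\omega$ has identity covariance, the complement of $\mathcal K$ is a wedge of angle $\pi+\arccos\rho$. Put
$$\gamma=\frac{\pi}{\pi+\arccos\rho}\in(\tfrac12,1).$$

With or without lifts, the reduction gives $E_1=\{b=0\}$, $B_2=\{\text{idle, trims}\}$, $B_3=\{\text{idle}\}$ and $F_4=\emptyset$. So the optimal exponent in every moment is $7/8$.

**Lemma 6.** *The least possible $\mathbb E|D_n|$ is $n^{(1-\gamma)/4+o(1)}$. If the lifts are removed, it is $n^{1/8+o(1)}$. Deterministic strategies attain both bounds.*

By Lemma 5, these walks give eight-state channels with average exponent $\alpha^*(1)=(3+\gamma)/4$ and $\alpha^*(1)=7/8$. As $\rho$ varies, they cover $[\frac78,1)$, which proves part 2.

*Proof of the upper bound:* Without lifts, use Lemma 1 with $k=3$. With lifts, fix $\kappa\in(\frac12,\gamma)$ and proceed in rounds. A round starts with $(a,w)=0$ and $r\ge7$ steps left. Put $m=\lfloor r/7\rfloor$.

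1. Idle for $m$ steps.
2. Use $|a|$ trims to return $a$ to zero. The resulting point $w_0$ has $\mathbb E|w_0|^2\le2\sqrt m$.
3. Trim with $g=0$ until the stopping time $\sigma\le m$ of Lemma 8(ii) in Appendix D.
4. Return $w$ to zero, by lifts if $w\in\mathcal K$ and by pushes otherwise. This takes at most $4m$ steps.

A round takes between $m$ and $7m$ steps. Only pushes change $b$. The expected absolute change of $b$ in a round is therefore at most a constant times
$$\mathbb E\big[|w_\sigma|^{1/2};\,w_\sigma\notin\mathcal K\big]\lesssim m^{1/4-\kappa/2}\,\mathbb E(1+|w_0|)^\kappa\lesssim m^{(1-\kappa)/4}.$$
Each round multiplies the remaining time by at most $13/14$, and the last few steps contribute $O(1)$. Summing the geometric series gives $\mathbb E|D_n|\lesssim n^{(1-\kappa)/4}$. Now let $\kappa\uparrow\gamma$.

*Proof of the lower bound:* Fix $\kappa\in(\gamma,1)$ and any strategy. Put $\Delta=1+\mathbb E|D_n|_1$, where $|\cdot|_1$ is the $\ell_1$ norm. We may assume $\Delta\le n^{1/8}$.

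Realize the idle signs and the trim noises as two independent i.i.d. sequences, consumed in order. Let $\Omega_l$ be the sum of the first $l$ trim noises, and let $\tau$ be the number of trims. Let $\Gamma$ be the number of pushes plus $|D_n|_1$. The coordinate $b$ is a martingale with conditional variance one at each push. Lemma 7 and Markov's inequality give
$$\Pr(\Gamma\ge t)\lesssim\Delta/\sqrt t\qquad(t\ge1).\tag{11}$$

Put $m=\lfloor\sqrt n/\log n\rfloor$. We claim that $\Pr(\tau\ge m)\to1$. By (11), $\Pr(\Gamma\ge m)\to0$. Suppose $\Gamma<m$ and $\tau<m$. Adding the two coordinates of the final $w$ shows that there are at most $\Gamma+2\tau<3m$ lifts. So fewer than $5m$ moves are not idle. The idle signs actually used sum to less than $2m$ in absolute value, because $|a|\le\Gamma$ at time $n$. Hence the first $n$ idle signs sum to less than $7m$ in absolute value. This event has probability $O(m/\sqrt n)\to0$, which proves the claim.

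Take $h$ from Lemma 8(i). Applied to the accumulated trim noise, it gives a nonnegative submartingale. Stop this at the $m$-th trim or at time $n$, whichever is first. By the central limit theorem, $h(\Omega_m)\gtrsim m^{\kappa/2}$ with probability bounded away from zero. So
$$\mathbb Eh(\Omega_\tau)\ge\mathbb E[h(\Omega_m);\,\tau\ge m]\gtrsim m^{\kappa/2}.\tag{12}$$

On the other hand, $\Omega_\tau$ is the final $w$ minus the pushes and the lifts. Minus the sum of the lifts lies in $\mathcal K$, so $\operatorname{dist}(\Omega_\tau,\mathcal K)\le\Gamma$. Also $\max_{l\le n}|\Omega_l|\le m':=\sqrt n\log n$, except with probability smaller than every power of $n$. By (11) and $\kappa>1/2$,
$$\mathbb Eh(\Omega_\tau)\lesssim1+\mathbb E\min(\Gamma,m')^\kappa\lesssim1+\Delta\int_1^{m'}t^{\kappa-3/2}\,dt\lesssim\Delta\,(m')^{\kappa-1/2}.\tag{13}$$
Comparing (12) and (13) gives $\Delta\ge n^{(1-\kappa)/4-o(1)}$. Now let $\kappa\downarrow\gamma$.

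Without lifts we have $|\Omega_\tau|\le\Gamma$. The same argument then works with any cone allowed in Lemma 8, and hence with any $\kappa\in(\frac12,1)$. Letting $\kappa\downarrow\frac12$ gives $\Delta\ge n^{1/8-o(1)}$. ∎

## Appendix D: Two Auxiliary Lemmas

The first lemma is a standard weak-type estimate in the style of Burkholder [19].

**Lemma 7.** *Let $(\Sigma_i)_{i\le n}$ be a real martingale starting at zero, with increments bounded by $L'$. Let $\lambda$ count the steps with conditional variance at least one. For $t\ge1$,*
$$\Pr(\lambda\ge t)\le(2+L')\,\mathbb E|\Sigma_n|/\sqrt t.$$

*Proof:* Let $\sigma$ be the first time that $|\Sigma_i|\ge\sqrt t$, or $n$ if there is none. Doob's inequality gives $\Pr(\sigma<n)\le\mathbb E|\Sigma_n|/\sqrt t$. The expected number of counted steps up to $\sigma$ is at most
$$\mathbb E\Sigma_\sigma^2\le(\sqrt t+L')\,\mathbb E|\Sigma_\sigma|\le(\sqrt t+L')\,\mathbb E|\Sigma_n|.$$
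Apply Markov's inequality. ∎

**Lemma 8.** *Let $\omega$ be a bounded, centered planar random vector with nonsingular covariance. In coordinates where this covariance is the identity, let $\mathcal K$ be a closed cone whose complement is a wedge of angle $\pi/\gamma$, with $\frac12<\gamma<1$. Constants below do not depend on $w$, $w_0$ or $m$.*

*(i) For $\gamma<\kappa<1$ there is $h\ge0$ such that $\mathbb Eh(w+\omega)\ge h(w)$ and $h(w)\lesssim\operatorname{dist}(w,\mathcal K)^\kappa$ for all $w$. Moreover, $h(w)\gtrsim|w|^\kappa$ for all large $w$ in some open cone.*

*(ii) For $\frac12<\kappa<\gamma$ and $m\ge1$, the random walk with steps $\omega$, started at $w_0$, has a stopping time $\sigma\le m$ with*
$$\mathbb E\big[|w_\sigma|^{1/2};\,w_\sigma\notin\mathcal K\big]\lesssim(1+|w_0|)^\kappa\,m^{1/4-\kappa/2}.$$

*Proof:* Work in the normalized coordinates. In polar form, let the wedge be $|\theta|<\pi/(2\gamma)$, and put
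$$u=r^\kappa(\cos\kappa\theta-\eta),\qquad\eta=\tfrac12\cos\frac{\kappa\pi}{2\gamma}.$$
This function is smooth for $r>0$ and $|\theta|<\pi$, and its Laplacian is $-\eta\kappa^2r^{\kappa-2}$. Taylor's theorem gives, uniformly on the closed wedge as $r\to\infty$,
$$\mathbb Eu(w+\omega)-u(w)=-\tfrac12\eta\kappa^2r^{\kappa-2}+O(r^{\kappa-3}).\tag{14}$$

(i) Here $\eta<0$. The function $u$ is positive on the central ray and negative on both edges of the wedge. Its positive set in the wedge is a strictly narrower wedge, on which $\operatorname{dist}(w,\mathcal K)\gtrsim r$.

Put $h=(u-L_0)^+$ off $\mathcal K$ and $h=0$ on $\mathcal K$, with $L_0$ large. If $h(w)>0$, then $r$ is large, $w+\omega\notin\mathcal K$ almost surely, and (14) is positive. So $\mathbb Eh(w+\omega)\ge h(w)$. If $h(w)=0$, this inequality is trivial. The size bounds follow from the formula for $u$.

(ii) Here $\eta>0$, and $\eta r^\kappa\le u\le r^\kappa$ on the wedge. Choose $w_*$ such that a ball of large fixed radius around it lies in $-\mathcal K$. Since $\mathcal K$ is a convex cone, the ball of the same radius around $w+w_*$ misses $\mathcal K$ whenever $w\notin\mathcal K$. So at such $w$, the function $U(w)=u(w+w_*)$ is positive and stays positive after one step. By (14), its drift there is at most $-c|w+w_*|^{\kappa-2}$ for some $c>0$.

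Let $\sigma$ be the first time that $w\in\mathcal K$, or $|w+w_*|\ge\sqrt m$, or $m$ steps have been taken. If $\sigma=0$, then either $w_0\in\mathcal K$ or $1+|w_0|\gtrsim\sqrt m$. The claim follows in both cases, because $\kappa>1/2$.

Otherwise, optional stopping gives
$$\mathbb EU(w_\sigma)+c\,m^{\kappa/2-1}\,\mathbb E\sigma\le U(w_0).$$
If $w_\sigma\notin\mathcal K$, then $U(w_\sigma)\ge\eta m^{\kappa/2}$ or $\sigma=m$. Hence $\Pr(w_\sigma\notin\mathcal K)\lesssim(1+|w_0|)^\kappa m^{-\kappa/2}$. Since $|w_\sigma|\lesssim\sqrt m$, the claim follows. ∎

## References

[1] R. Blasco-Serrano, R. Thobaben and M. Skoglund, "Communication and interference coordination," *Proc. Information Theory and Applications Workshop*, 2014.

[2] P. Cuff, H. Permuter and T. Cover, "Coordination capacity," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[3] M. Mylonakis, P. A. Stavrou and M. Skoglund, "Adaptive interference coordination over channels with unknown state at the encoder and the decoder," arXiv:2105.07535.

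[4] M. Mylonakis, P. A. Stavrou and M. Skoglund, "Empirical coordination subject to a fidelity criterion," arXiv:1907.06445.

[5] M. Le Treust, "Empirical coordination with channel feedback and strictly causal or causal encoding," *Proc. IEEE ISIT*, 2015.

[6] O. Massicot, G. Cervia and M. Le Treust, "Empirical coordination in the finite blocklength regime: an achievability result," arXiv:2605.11810.

[7] "Full characterization of empirical coordination in the finite-blocklength regime," arXiv:2612.30826.

[8] J. Wolfowitz, *Coding Theorems of Information Theory*, 3rd ed., Springer, 1978.

[9] J. M. Borwein and H. Wolkowicz, "Facial reduction for a cone-convex programming problem," *J. Austral. Math. Soc. Ser. A*, vol. 30, 1981.

[10] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM J. Optim.*, vol. 10, 2000.

[11] M. Ajdarów and A. Kučera, "Asymptotic complexity estimates for probabilistic programs and their VASS abstractions," arXiv:2307.04707.

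[12] M. Ajdarów, "Efficient analysis of polynomial asymptotic estimates for VASS MDPs," arXiv:2503.05006.

[13] K. S. Alexander, "Controlled random walk with a target site," arXiv:1303.3655.

[14] O. Gurel-Gurevich, Y. Peres and O. Zeitouni, "Localization for controlled random walks and martingales," arXiv:1309.4512.

[15] S. N. Armstrong and O. Zeitouni, "Local asymptotics for controlled martingales," arXiv:1402.2402.

[16] F. Spitzer, "Some theorems concerning 2-dimensional Brownian motion," *Trans. Amer. Math. Soc.*, vol. 87, 1958.

[17] M. Menshikov, S. Popov and A. Wade, *Non-homogeneous Random Walks*, Cambridge Univ. Press, 2017.

[18] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge Univ. Press, 2011.

[19] D. L. Burkholder, "Martingale transforms," *Ann. Math. Statist.*, vol. 37, 1966.
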